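# Exponential corrections to the scaling of spacing ratios at large order in Gaussian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of the $k$-th order spacing ratio in a Gaussian ensemble with Dyson index $\beta$ is commonly replaced by the nearest-neighbour surmise with index $\beta'=\beta k(k+1)/2+k-1$. In dimension $N=2k+1$ the two are known to have the same tail exponents. We determine how far this agreement extends at large order. Fix $\beta>0$, take the levels in the bulk, and let $k\to\infty$ with $N/k\to\infty$. The true density then equals the surmise multiplied by $\exp[\beta'(\Delta(r)+o(1))]$, uniformly in $0<r<\infty$. The function $\Delta$ is determined by two hyperelliptic integrals. It is independent of $\beta$, bounded, and strictly positive for $r\ne1$. In this regime no other effective index removes the discrepancy. An exponentially large discrepancy from the surmise with index $\beta'$ also occurs when $N/k$ is bounded.

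## I. INTRODUCTION

Ratios of level spacings are a standard way to compare a spectrum with random matrix theory, since they can be computed without unfolding [1]. The reference model is the Gaussian ensemble [2], whose ordered eigenvalues have the joint density

$$
f(E)=\frac1{\mathcal Z_N}\prod_{j<l}(E_l-E_j)^\beta\exp\Big(-\frac\beta2\sum_{j=1}^NE_j^2\Big),\qquad E_1<\dots<E_N. \tag{1}
$$

The values $\beta=1,2,4$ give the GOE, GUE and GSE, and we allow any $\beta>0$. For $k<m\le N-k$, the $k$-th order spacing ratio is

$$
r^{(k)}=\frac{E_{m+k}-E_m}{E_m-E_{m-k}} .
$$

We write $P^k(r)$ for its density. For $k=1$ and $N=3$ this is the Wigner-like surmise of Atas *et al.* [3],

$$
P(r,\beta)=\frac1{Z_\beta}\frac{(r+r^2)^\beta}{(1+r+r^2)^{1+3\beta/2}} . \tag{2}
$$

On numerical evidence, Tekur, Bhosale and Santhanam [4] proposed the bulk scaling relation

$$
P^k(r)=P(r,\beta'),\qquad \beta'=\frac{k(k+1)}2\beta+k-1 . \tag{3}
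$$

Bhosale [5] showed that, for $N=2k+1$, both sides have the exponent $\beta'$ as $r\to0$ and the exponent $-2-\beta'$ as $r\to\infty$.

There is evidence both for and against a stronger statement. Forrester's decimation theorem [6] implies that Eq. (3) is exact when $\beta=2/k$, $N=4k-1$ and $m=2k$. At fixed $\beta$, however, deviations at large $k$ have been seen numerically [7,8]. Shir, Martinez-Azcona and Chenu [9] showed that the analogous surmise for *spacings* misses the logarithmic growth of their variance. Nikeghbali [10] obtained sharp asymptotics for a high-order spacing near its mean. These results concern the centre of the distribution.

For the tails, the closest rigorous work is that of Holcomb and Valkó [11]. They found the large deviations of the number of bulk levels in one interval, confirming Coulomb gas predictions [12]. Related predictions exist for the number of positive eigenvalues and for a single ordered eigenvalue [13]. A ratio involves two adjacent intervals whose lengths are free. Moreover, a large deviation principle at fixed $r$ does not determine the amplitude of the power law at $r\to0$.

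In this paper we find the exponential size of the error in Eq. (3) on the whole half-line, and we determine its sign. Write $y_+=\max(y,0)$. For $0<r\le1$ and $\epsilon\ge0$, put

$$
J_+=\int_0^r\Big(1+\frac{\epsilon}{x(r-x)(1+x)}\Big)^{1/2}dx,\qquad
J_-=\int_0^1\Big(1-\frac{\epsilon}{x(1-x)(r+x)}\Big)_+^{1/2}dx. \tag{4}
$$

As $\epsilon$ grows, $J_+$ increases strictly from $r$ to $\infty$ and $J_-$ decreases from $1$ to $0$. Hence $J_+=J_-$ for exactly one $\epsilon=\epsilon(r)$. At this value define

$$
A=\frac{\pi^2}{J_\pm^2},\qquad \kappa(r)=\frac{A\epsilon}{1+r},\qquad I(r)=\int_r^1\kappa(s)\frac{ds}s . \tag{5}
$$

The corresponding functions for the surmise are

$$
\kappa_W(r)=\frac{(1-r)(2+r)(1+2r)}{2(1+r)(1+r+r^2)},\qquad
I_W(r)=\int_r^1\kappa_W(s)\frac{ds}s=\log\frac{2(1+r+r^2)^{3/2}}{\sqrt{27}\,(r+r^2)} .
$$

Indeed, Laplace's method applied to $Z_{\beta'}$ gives

$$
\frac1{\beta'}\log P(r,\beta')+I_W(r)\to0\quad\text{uniformly on }(0,1]\text{ as }\beta'\to\infty. \tag{6}
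$$

Set $\Delta=I_W-I$ on $(0,1]$, and $\Delta(r)=\Delta(1/r)$ for $r>1$. Below, $N$ and $m$ depend on $k$. We say that $m$ is *in the bulk* if $m/N$ stays in a compact subset of $(0,1)$.

**Theorem 1.** *Fix $\beta>0$. Let $k\to\infty$ and $N/k\to\infty$, with $m$ in the bulk. Then*

$$
\sup_{0<r<\infty}\left|\frac1{\beta'}\log\frac{P^k(r)}{P(r,\beta')}-\Delta(r)\right|\to0 .
$$

**Theorem 2.** *For every $0<r<1$ we have $\kappa(r)<\kappa_W(r)$. Thus $\Delta(r)>0$ for $r\neq1$, and $\Delta$ increases strictly with $|\log r|$. Its limit $\Delta_0$ at $r\to0$ is finite. As $r\uparrow1$,*

$$
I(r)\sim\frac{\pi^2}{6}\,\frac{(1-r)^2}{|\log(1-r)|},\qquad I_W(r)\sim\frac38(1-r)^2 . \tag{7}
$$

So, in the regime of Theorem 1, the surmise is exponentially too small at every $r\ne1$. The tail exponents agree, but the tail amplitudes differ by the factor $e^{\beta'(\Delta_0+o(1))}$. The logarithm in Eq. (7) is the analogue of those in Refs. [9,11,13].

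The discrepancy cannot be removed by changing the index or the dimension.

**Corollary.** *Under the assumptions of Theorem 1, there is no sequence $\gamma_k>0$ such that $\log P^k(r)=\log P(r,\gamma_k)+o(k^2)$ for every fixed $r$.*

**Theorem 3.** *Fix $\beta>0$ and let $k\to\infty$.*

*(a) For any dimensions $N\ge2k+1$, with $m$ in the bulk,*

$$
\liminf_{k\to\infty}\frac1{k^2}\log\sup_{r>0}\frac{P^k(r)}{P(r,\beta')}>0 .
$$

*(b) For $N=2k+1$, the amplitude $C_k=\lim_{r\to0}r^{-\beta'}P^k(r)$ satisfies $\log C_k=\frac12\beta'\log k+O(k^2)$. The amplitude $1/Z_{\beta'}$ of the surmise is only $e^{O(k^2)}$.*

The paper is organized as follows. Section II gives inequalities at fixed $k$. Section III studies $\kappa$ and proves Theorem 2. Section IV treats large $k$ at fixed $r$, and Sec. V extends the result to $r\to0$ and $r\to\infty$. Section VI proves Theorem 3, and Sec. VII concludes.

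## II. RESULTS: FIXED $k$ CASE

In this section $\beta>0$, $k$, $N$ and $m$ are arbitrary. We use the log-concavity of Eq. (1), which has been applied to single spacings before; see Ref. [14] and the references there.

The reflection $E_j\mapsto-E_{N+1-j}$ preserves $f$. Displaying the dependence on $m$, it gives the duality used in Refs. [3,5]:

$$
P^k_m(r)=r^{-2}P^k_{N+1-m}(1/r). \tag{8}
$$

Call $E_m,\dots,E_{m+k}$ the *block*. Let $\xi$ be its mean and $s$ its width, and write

$$
E_{m+j}=\xi+s\theta_j,\qquad \sum_{j=0}^k\theta_j=0,\qquad\theta_k-\theta_0=1 .
$$

Put $\ell=\xi-E_{m-k}$, $\rho=s/\ell$ and $p=\beta'+2$.

As in Ref. [5], the Jacobian contributes $s^{k-1}$ and the repulsion within the block contributes $s^{\beta k(k+1)/2}$. The law of $(\theta,\ell,s)$ is therefore $\nu(d\theta)\,s^{\beta'}F_\theta(\ell,s)\,d\ell\,ds$, where $\nu$ is a probability measure and

$$
F_\theta(\ell,s)=\text{const}\cdot\int f_{\rm out}(E')\exp\Big[\sum_{j=0}^k\varphi(E_{m-k}+\ell+s\theta_j)\Big]dE' . \tag{9}
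$$

Here $E'$ denotes the levels outside the block, and $f_{\rm out}$ collects the factors of $f$ that involve only those levels. The function $\varphi$ equals $\beta\sum_l\log|x-E'_l|-\beta x^2/2$ on $(E_{m-1},E_{m+k+1})$ and $-\infty$ elsewhere, with $E_{N+1}=\infty$. It is concave.

The integrand of Eq. (9) is jointly log-concave in $(E',\ell,s)$. Marginals of log-concave functions are log-concave [15], so $F_\theta$ is log-concave. Define

$$
H_\theta(\rho)=\int_0^\infty\ell^{p-1}F_\theta(\ell,\rho\ell)\,d\ell .
$$

The law of $(\theta,\rho)$ is $\nu(d\theta)\rho^{\beta'}H_\theta(\rho)\,d\rho$. Since $\rho=r/(1+|\theta_0|r)$, we obtain

$$
P^k(r)=r^{\beta'}\int\frac{\nu(d\theta)}{(1+|\theta_0|r)^{p}}\,H_\theta\Big(\frac r{1+|\theta_0|r}\Big). \tag{10}
$$

**Lemma 1.** *The function $r^{-\beta'}P^k(r)$ is continuous and nonincreasing, with a limit $C_k\in(0,\infty)$ at $r=0$. The function $r^{\beta'+2}P^k(r)$ is nondecreasing.*

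*Proof.* The sum $\sum_j\varphi(\xi+s\theta_j)$ is concave in $s$, and by Jensen's inequality it is largest at $s=0$. Hence $H_\theta$ is nonincreasing. The value $H_\theta(0)=C_k$ is positive and independent of $\theta$, and the Gaussian weight makes it finite. Equation (10) and dominated convergence give the first claim. Equation (8) then gives the second. ∎

The next lemma controls the approach to $C_k$ with constants independent of $k$. Put

$$
R_k(r)=\big[r^{-\beta'}P^k(r)\big]^{-1/p},\qquad R_k(0)=C_k^{-1/p},\qquad \omega(\theta)=\frac1{k+1}\sum_j(\theta_j)_+ .
$$

We need Ball's inequality [16]. Suppose that nonnegative measurable functions on $(0,\infty)$ satisfy

$$
u_2\Big(\frac{2xy}{x+y}\Big)\ge u_0(x)^{y/(x+y)}\,u_1(y)^{x/(x+y)}\quad\text{for all }x,y>0 .
$$

Let $p\ge1$, and suppose that the numbers $n_i=(\int_0^\infty x^{p-1}u_i\,dx)^{-1/p}$ are positive and finite. Then $n_2\le(n_0+n_1)/2$.

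**Lemma 2.** *Suppose that the event $\{\rho\le1,\ \rho\,\omega(\theta)\ge1/16\}$ has probability at least $1/2$. Then, for $0<r\le1/16$,*

$$
R_k(0)\le R_k(r)\le(1+r)\big(R_k(0)+64r\big).
$$

*Proof.* Let $(\theta',\rho')$ belong to the event, and let $\theta$ be arbitrary. We first show that

$$
H_{\theta'}(\rho')\le H_\theta(1/16). \tag{11}
$$

Among the displacements $\ell\rho'\theta'_j$, replace the positive ones by their average and the others by their average. This does not decrease the sum in Eq. (9). The two averages are at least $\ell/16$ and at most $-\ell/16$, so all the displacements $\ell\theta_j/16$ lie between them. On that interval $\varphi(\xi+\cdot)$ lies above its chord, and the chord has the same sum over any $k+1$ displacements of mean zero. This proves Eq. (11).

Integrate Eq. (11) over the event against $\nu(d\theta')\rho'^{\beta'}d\rho'$, which has mass at most one there. The result is $H_\theta(1/16)\ge1/2$.

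Thus $h=H_\theta^{-1/p}$ is nondecreasing and $h(1/16)\le2$. By log-concavity, Ball's inequality applies to $F_\theta(x,0)$, $F_\theta(x,\rho x)$ and $F_\theta(x,\rho x/2)$. It gives $h(\rho/2)\le[h(0)+h(\rho)]/2$ for $\rho\le1/16$. Iterating from $1/16$ and using monotonicity, we get $h(\rho)\le h(0)+64\rho$. Substitution in Eq. (10) proves the upper bound. The lower bound is Lemma 1. ∎

## III. RESULTS: THE SCALING FUNCTION

The equations $\sqrt A\,J_\pm=\pi$ can be written as

$$
\int_0^1\Big(Ar^2+\frac{\kappa}{x(1-x)}\,\frac{1+r}{1+rx}\Big)^{1/2}dx=\pi, \tag{12}
$$

$$
\int_0^1\Big(Ar-\frac{\kappa}{x(1-x)}\,\frac{r(1+r)}{r+x}\Big)_+^{1/2}dx=\pi\sqrt r . \tag{13}
$$

Let $\langle\cdot\rangle$ denote the uniform average over $0<\vartheta<\pi$. With $x=(1-\cos\vartheta)/2$, Eq. (12) becomes

$$
\Big\langle\Big(\frac{Ar^2}4\sin^2\vartheta+\frac{\kappa(1+r)}{1+rx}\Big)^{1/2}\Big\rangle=1 . \tag{14}
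$$

**Lemma 3.** *The function $\kappa$ is a continuous, strictly decreasing bijection from $(0,1]$ onto $[0,1)$. It satisfies $1-\kappa(r)=O(r)$ as $r\to0$, and*

$$
\kappa(r)\sim\frac{\pi^2(1-r)}{3|\log(1-r)|}\quad\text{as }r\uparrow1.
$$

*Proof.* The difference $J_+-J_-$ is jointly continuous and strictly increasing in $\epsilon$. Hence $\epsilon(r)$ and $\kappa(r)$ are continuous, and both vanish at $r=1$.

Suppose that $r<r'$ and $\kappa(r)\le\kappa(r')$, and let $A'$ correspond to $r'$. The factors $(1+r)/(1+rx)$ and $r(1+r)/(r+x)$ increase with $r$. Equation (12) therefore gives $A'r'^2\le Ar^2$, and so $A'r'<Ar$. On passing from $r$ to $r'$, the left side of Eq. (13) does not increase, while the right side does. This contradiction proves strict monotonicity.

Equation (14) gives $\kappa<1$. Restricting Eq. (13) to $[1/4,3/4]$ then gives $A\le22+4\pi^2$. Equation (14) also gives $1\le Ar^2/4+\kappa(1+r)$, so $1-\kappa=O(r)$.

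Finally let $r\uparrow1$, so that $\epsilon\to0$. In Eq. (4), the points within $\epsilon$ of an endpoint contribute $O(\epsilon)$. Elsewhere we use $(1+y)_+^{1/2}=1+y/2+O(y^2)$. This gives

$$
J_+=r+\big(\tfrac34+o(1)\big)\epsilon|\log\epsilon|,\qquad J_-=1-\big(\tfrac34+o(1)\big)\epsilon|\log\epsilon| .
$$

Thus $1-r\sim\frac32\epsilon|\log\epsilon|$, while $\kappa\sim\pi^2\epsilon/2$. ∎

To compare $\kappa$ with $\kappa_W$ on the whole interval, we need an upper bound for $J_-$.

**Lemma 4.** *Let $0<r\le1$, $\epsilon>0$ and $q=8\epsilon/(1+2r)\le1/3$. Then $J_-^2\le1-\frac{\pi^2}4q+2q^2$.*

*Proof.* Put $\sigma=1+2r$ and $W(x)=x(1-x)(r+x)$. Since $W(1/2)=\sigma/8>\epsilon$, the equation $W=\epsilon$ has two roots $x_1<x_2$ in $(0,1)$ and a third root $-r-\delta$, with $\delta>0$. Comparing coefficients gives

$$
x_1+x_2=1+\delta,\qquad x_1x_2=\delta(1+r+\delta),\qquad\epsilon=\delta(r+\delta)(1+r+\delta).
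$$

Set $L=x_2-x_1$, $v=\delta\sigma$ and $\tau=\delta/\sigma$. Then

$$
L^2=1-2v-3\delta^2,\qquad q=2v(1-\sigma^{-2})+8v^2\sigma^{-2}+8v^3\sigma^{-4}. \tag{15}
$$

The expression for $q$ increases with $v$. At $v=1/5$ it equals $\frac25-\frac2{25}\sigma^{-2}+\frac8{125}\sigma^{-4}\ge\frac38$. Hence $\delta\le v\le1/5$, and Eq. (15) yields

$$
1-q-(1+\tau)L^2=\tau(1-3v-5\delta^2)\ge0 . \tag{16}
$$

The mean of $W-\epsilon$ on $[x_1,x_2]$ is $L^2(\sigma+3\delta)/12$. The function $(1-\epsilon/y)^{1/2}$ is concave for $y\ge\epsilon$. Jensen's inequality, followed by Eq. (16), gives

$$
J_-^2\le\frac{L^4}{L^2+\frac{3q}{2(1+3\tau)}}\le\frac{(1-q)^2}{(1-q)(1+\tau)+\frac{3q}2\frac{(1+\tau)^2}{1+3\tau}} .
$$

Since $(1+\tau)^2/(1+3\tau)\ge1-\tau$ and $q<2/5$, the last denominator is at least $1+q/2$. Therefore

$$
J_-^2\le\frac{(1-q)^2}{1+q/2}=1-\frac52q+2q^2+\frac{q^2(1-4q)}{4+2q}.
$$

The final term is at most $q/64$, and $5/2-1/64>\pi^2/4$. ∎

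*Proof of Theorem 2.* Suppose that $\kappa(r)\ge\kappa_W(r)$ for some $0<r<1$. Keep the value of $A$ from Eq. (5), and define

$$
D=1+r+r^2,\qquad\lambda=1-\frac D3,\qquad\Lambda=(1+r)\kappa_W,
$$

$$
B=\frac{Ar^2}4,\qquad K=\frac{2\Lambda}{2+r}=1-\frac{3r^2}D,\qquad q=\frac{8\Lambda}{A(1+2r)}=\frac{12\lambda}{AD}.
$$

Replacing $\kappa$ by $\kappa_W$ in Eqs. (14) and (13) gives

$$
\Big\langle\Big(B\sin^2\vartheta+\frac\Lambda{1+rx}\Big)^{1/2}\Big\rangle\le1,\qquad A\,J_-^2\big|_{\epsilon=\Lambda/A}\ge\pi^2 . \tag{17}
$$

We show that these two inequalities are incompatible.

For $c\ge0$, the function $y\mapsto(c+\Lambda/y)^{1/2}$ is convex on $(0,\infty)$. Pairing $\vartheta$ with $\pi-\vartheta$ in the first inequality therefore gives $\langle X\rangle\le1$, where $X=(K+B\sin^2\vartheta)^{1/2}$. As a function of $\sqrt B\sin\vartheta$, the variable $X$ has Lipschitz constant $\sqrt{B/(K+B)}$. Its variance is thus at most $(\frac12-\frac4{\pi^2})B^2/(K+B)$. Since $\langle X^2\rangle=K+B/2$,

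$$
1\ge\langle X\rangle^2\ge K+\frac{4B}{\pi^2}\Big(1+c_*\frac K{K+B}\Big),\qquad c_*=\frac{\pi^2}8-1>\frac29 .
$$

Using $1-K=3r^2/D$, we obtain

$$
\frac{3\pi^2}{AD}\ge1+c_*\frac K{K+B}. \tag{18}
$$

If $q\le1/3$, Lemma 4 and the second inequality in Eq. (17) give

$$
\frac{3\pi^2}{AD}\le1+2q^2 . \tag{19}
$$

That second inequality remains true when $A$ is increased. If $A\le24/D$, we may therefore replace $A$ by $24/D$, which makes $q=\lambda/2\le1/3$. Equation (19) would then give $c_*\le2/9$, which is false. Hence $A>24/D$ and $q<\lambda/2$, so Eq. (19) applies to $A$ itself.

We have $B/K=r^2(2+r)/[q(1+2r)]$. Combining Eqs. (18) and (19),

$$
\begin{aligned}
c_*\le2q^2\Big(1+\frac BK\Big)&\le\lambda\Big(\frac\lambda2+\frac{r^2(2+r)}{1+2r}\Big)\\
&=\frac29-\frac{r\big[(4+3r)(1-2r)^2+r^3+4r^4\big]}{18(1+2r)}<\frac29 .
\end{aligned}
$$

This contradiction proves $\kappa<\kappa_W$. Both functions are $1+O(r)$ at zero, so $\Delta_0=\int_0^1(\kappa_W-\kappa)\,dr/r$ is finite. Equation (7) follows by integrating Lemma 3 and $\kappa_W\sim\frac34(1-r)$. ∎

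## IV. RESULTS: LARGE $k$ CASE

We now work under the assumptions of Theorem 1. By a subsequence argument, we may assume that $m/N$ converges.

For $0\le a<1$, put $t=a\beta'$ and let $\mathbb P_a$ have density $f_a\propto(r^{(k)})^{-t}f$. This is normalizable by Lemma 1. We find the typical ratio under $\mathbb P_a$ and then integrate over $a$, a standard route to Coulomb gas rate functions [17].

The main tool is a loop equation [18]. The device of testing it against its own complex conjugate is taken from the local law of Bourgade, Mody and Pain [19]. Here we centre it at the random level $E_m$ and apply it under the singular tilt.

For fixed $z$ with $\eta=\operatorname{Im}z>0$, define

$$
w=E_m+z,\qquad V_j=\frac1{E_j-w},\qquad G=w+\sum_jV_j,\qquad U=V_m(V_{m+k}-V_{m-k}),
$$

$$
T=G^2-w^2+2N-\frac{2t}\beta U . \tag{20}
$$

**Lemma 5.** *There is a constant $C$, depending only on $\beta$ and the bulk condition, such that*

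$$
\mathbb E_a|T|^2\le C\Big(\frac{N+|z|^2}{\eta^2}+\frac{k^2}{\eta^4}\Big).
$$

*Proof.* The ratio is scale invariant, so the tilt does not change the law of $\sum_jE_j^2$. In particular,

$$
\mathbb E_a\sum_jE_j^2=\frac N\beta+\frac{N(N-1)}2 . \tag{21}
$$

Since $\min(m,N+1-m)E_m^2\le\sum_jE_j^2$, we have $\mathbb E_aE_m^2\le CN$.

Let $\mathcal D=\sum_jV_j\partial_{E_j}$. We have $\mathcal D\log(E_l-E_j)=-V_jV_l$, and hence $\mathcal D\log r^{(k)}=-U$. Also $\sum_jE_jV_j=N+w\sum_jV_j$, and $V_m=-1/z$ is constant. It follows that

$$
\operatorname{div}V+\mathcal D\log f_a=-\frac\beta2T+Y,\qquad Y=\frac\beta2\sum_jV_j^2-\sum_{j\ne m}V_j^2 . \tag{22}
$$

The real and imaginary parts of $V$ are bounded Lipschitz fields, tangent to every wall $E_j=E_{j+1}$. Their flows therefore preserve the ordered region. Change variables along these flows in $\mathbb E_a\overline T$ and differentiate. This is justified because $T$, $Y$ and the derivatives of $T$ grow at most linearly, while $|E|$ has Gaussian tails. We obtain

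$$
\frac\beta2\,\mathbb E_a|T|^2=\mathbb E_a\big[Y\overline T+\mathcal D\overline T\big]. \tag{23}
$$

Now $|V_j|\le1/\eta$, $|\mathcal D\overline V_j|\le2|V_j|^2/\eta$ and $1+\sum_j|V_j|^2=\operatorname{Im}G/\eta$. Therefore

$$
|Y|\le\frac{C|G|}\eta,\qquad|\mathcal D\overline T|\le\frac{4|G|^2}{\eta^2}+\frac{2|w|}\eta+\frac{Ck^2}{\eta^4}.
$$

Equation (20) also gives $|G|^2\le|T|+|w|^2+2N+Ck^2/\eta^2$. Insert these bounds in Eq. (23). The terms $|G||T|/\eta$ and $|T|/\eta^2$ are absorbed using $xy\le\varepsilon x^2+y^2/(4\varepsilon)$. The lemma follows because $|w|\ge\eta$ and $\mathbb E_a|w|^2\le C(N+|z|^2)$. ∎

**Lemma 6.** *Under $\mathbb P_a$, the ratio $r^{(k)}$ converges in probability to $r_a=\kappa^{-1}(a)$. Under $\mathbb P_0$, the block variables of Sec. II satisfy $\rho\to2/3$ and $\omega(\theta)\to1/8$ in probability.*

*Proof.* First take $z=\sqrt N\zeta$, with $\zeta$ fixed in the upper half-plane. By Lemma 5, $T/N\to0$ in probability, and $tU/N=O(k^2/N^2)$. By Eq. (21), the empirical measure of the $E_j/\sqrt N$ and the variable $E_m/\sqrt N$ are tight. Any subsequential limit $\mu_*$ of that measure therefore satisfies

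$$
\Big(\zeta+\int\frac{\mu_*(dx)}{x-\zeta}\Big)^2=\zeta^2-2
$$

throughout the upper half-plane. Hence $\mu_*$ is the semicircle law $\mu_{\rm sc}(dx)=\pi^{-1}(2-x^2)_+^{1/2}dx$. Consequently $E_m/\sqrt N$ converges in probability to a constant $b\in(-\sqrt2,\sqrt2)$.

Next take $z=h\zeta$, where $h=k/\sqrt{N(2-b^2)}$. Put $y_j=(E_j-E_m)/h$ and $\mu_k=k^{-1}\sum_j\delta_{y_j}$, and define

$$
g_k(\zeta)=\frac hkG=\frac hk(E_m+h\zeta)+\int\frac{\mu_k(dy)}{y-\zeta}.
$$

Lemma 5 now gives $\mathbb E_a|T/N|^2=O(k^{-2})$. Multiply Eq. (20) by $(h/k)^2$ and use $2t/(\beta k^2)\to a$. We find that, in probability,

$$
g_k(\zeta)^2+1-\frac a\zeta\Big(\frac1{\zeta-y_{m+k}}-\frac1{\zeta-y_{m-k}}\Big)\to0 . \tag{24}
$$

In particular, $g_k(i)$ is tight.

We use two standard facts about holomorphic functions with nonnegative imaginary part on the upper half-plane. A family of them that is bounded at one point is normal. Also, locally uniform convergence implies vague convergence of their representing measures.

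Along a subsequence, and by Skorokhod's representation, we may thus assume that almost surely

$$
g_k\to g,\qquad\mu_k\to\mu,\qquad y_{m+k}\to s_+,\qquad y_{m-k}\to-s_-,
$$

with $s_\pm\in[0,\infty]$. By Eq. (24),

$$
g(\zeta)^2=-1+a\,u(\zeta),\qquad u(\zeta)=\frac1\zeta\Big(\frac1{\zeta-s_+}-\frac1{\zeta+s_-}\Big). \tag{25}
$$

By Stieltjes inversion, $\mu$ has density $\pi^{-1}(1-au(x))_+^{1/2}$ away from the poles of $u$.

Counting levels gives $\mu((0,s_+))\le1$ and $\mu((-s_-,0))\le1$. The density tends to $1/\pi$ at infinity, so $s_\pm<\infty$. Counting then also gives $\mu([0,s_+])\ge1$ and $\mu([-s_-,0])\ge1$. On the other hand, Eq. (25) implies

$$
\mu(\{0\})^2=\lim_{\eta\downarrow0}\eta^2|g(i\eta)|^2\le a<1 .
$$

Thus $s_\pm>0$. All poles of $u$ are then simple, so $\mu$ has no atoms and both intervals have mass exactly one.

Put $r=s_+/s_-$ and $\epsilon=a(1+r)/s_-^2$. After rescaling by $s_-$, the two mass conditions read $J_+=J_-=\pi/s_-$. They force $r\le1$, since $J_+\ge r$ and $J_-\le1$. Equation (5) now gives $\kappa(r)=a$, so $r=r_a$ by Lemma 3. This holds for every subsequential limit.

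For $a=0$ we have $\mu=dx/\pi$ and $s_\pm=\pi$. The rescaled block becomes uniform on $[0,\pi]$, which gives the limits of $\rho$ and $\omega(\theta)$. ∎

We can now compute the density at fixed $r$. Let $M(a)=\mathbb E_0[(r^{(k)})^{-a\beta'}]$. For $a,a'\in[0,1)$ we have $M(a')/M(a)=\mathbb E_a[(r^{(k)})^{-(a'-a)\beta'}]$. Lemma 6 therefore gives

$$
\liminf_{k\to\infty}\frac1{\beta'}\log\frac{M(a')}{M(a)}\ge-(a'-a)\log r_a .
$$

Exchanging $a$ and $a'$ gives the upper bound $-(a'-a)\log r_{a'}$ for the limit superior. Sum over a partition of $[0,a]$, let its mesh tend to zero, and integrate by parts. This yields

$$
\frac1{\beta'}\log M(a)\to-\int_0^a\log r_c\,dc=-a\log r_a-I(r_a). \tag{26}
$$

Under $\mathbb P_a$ the ratio has density $Q(r)=r^{-a\beta'}P^k(r)/M(a)$. By Lemma 1, $\beta'^{-1}\log Q$ is Lipschitz in $\log r$, uniformly in $k$. By Lemma 6, the integral of $Q$ over any neighbourhood of $r_a$ tends to one. Together these facts force $\beta'^{-1}\log Q(r_a)\to0$. Since $r_a$ ranges over $(0,1]$, Eq. (26) gives

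$$
\frac1{\beta'}\log P^k(r)\to-I(r),\qquad0<r\le1 . \tag{27}
$$

## V. CASE OF $r\to0$ AND $r\to\infty$

*Proof of Theorem 1.* Equation (27) says that $R_k(r)\to R(r)=re^{I(r)}$ for $0<r\le1$. By Lemma 3, $R$ extends to a positive continuous function on $[0,1]$.

By Lemma 6, $\rho\to2/3$ and $\rho\,\omega(\theta)\to1/12$, so Lemma 2 applies for all large $k$. For $0<r\le1/16$ it gives

$$
\frac{R(r)}{1+r}-64r\le\liminf_{k\to\infty} R_k(0)\le\limsup_{k\to\infty} R_k(0)\le R(r).
$$

Letting $r\to0$ shows that $R_k(0)\to R(0)$.

The functions $R_k$ are monotone and converge pointwise on $[0,1]$ to a continuous function, so they converge uniformly. Since $R$ is positive, their logarithms also converge uniformly. Now

$$
\frac1{\beta'}\log P^k(r)+I(r)=\log R(r)-\frac p{\beta'}\log R_k(r),
$$

and $p/\beta'\to1$. Together with Eq. (6), this proves the theorem on $(0,1]$.

The surmise satisfies $P(r,\beta')=r^{-2}P(1/r,\beta')$, and the index $N+1-m$ is also in the bulk. Equation (8) therefore transfers the result to $[1,\infty)$. ∎

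*Proof of the Corollary.* For fixed $r\in(0,1)$, Eq. (2) gives

$$
\log\frac{P(r,\gamma)}{P(1,\gamma)}=-\gamma I_W(r)+O(1),
$$

uniformly in $\gamma$. If a sequence $\gamma_k$ as in the statement existed, Eq. (27) would give $\gamma_k/\beta'\to I(r)/I_W(r)$ for every such $r$. By Theorem 2, this quotient tends to $1$ as $r\to0$ and to $0$ as $r\to1$. It is not constant, which is a contradiction. ∎

## VI. CASE OF $N$ COMPARABLE TO $k$

Put $x_j=E_j/\sqrt N$. We use two known facts, valid for every fixed $\beta>0$ [20, Sec. 2.6]. The empirical measure of the $x_j$ converges in probability to $\mu_{\rm sc}$, and $\max_j|x_j|\le2$ with probability tending to one.

*Proof of Theorem 3(a).* It suffices to show that every subsequence has a further subsequence along which the lower limit is positive. If $N/k\to\infty$, Theorems 1 and 2 apply. We may therefore assume that $k/N\to c>0$ and that $m/N$ converges. By Eq. (8), we may also assume that $\mathbb P(r^{(k)}\le1)\ge1/2$.

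The middle level $x_m$ converges in probability to a constant $b$. With probability tending to one, $x_{m\pm k}$ lie outside a fixed neighbourhood of $b$. Choose a smooth function $\chi$ supported in that neighbourhood, with $\chi(b)=1$ and

$$
\|\chi\|^2:=\iint\chi[x,y]^2\,dx\,dy+\int\chi^2\,dx\le\frac{c^2}{512},\qquad\chi[x,y]=\frac{\chi(x)-\chi(y)}{x-y}.
$$

This is possible because point evaluation is unbounded in the $H^{1/2}$ norm. For example, the average of $n$ successive dyadic contractions of one bump function has squared norm $O(1/n)$.

Fix $0<\varepsilon\le1$ with $\varepsilon\sup|\chi'|\le1/2$, and apply the increasing map $x\mapsto x+\varepsilon\chi(x)$ to every level. Let $\Omega$ be the event on which:

- $r^{(k)}\le1$ and $\max_j|x_j|\le2$;
- $\chi(x_m)\ge1/2$ and $\chi(x_{m\pm k})=0$.

Its probability is at least $1/2-o(1)$. On $\Omega$ the map fixes $x_{m\pm k}$ and moves $x_m$ to the right by at least $\varepsilon/2$. The new ratio is thus at most $r_0=1-\varepsilon/8$. Changing variables gives $\mathbb P(r^{(k)}\le r_0)\ge\mathbb E[\mathbf 1_\Omega e^{S}]$, where

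$$
S=\frac\beta2\sum_{j\ne l}\log\big(1+\varepsilon\chi[x_j,x_l]\big)-\frac{\beta N}2\sum_j\big(2\varepsilon x_j\chi(x_j)+\varepsilon^2\chi(x_j)^2\big)+O(N).
$$

The semicircle law has density at most one and satisfies $\iint\chi[x,y]\,d\mu_{\rm sc}\,d\mu_{\rm sc}=2\int x\chi\,d\mu_{\rm sc}$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the limit in probability of $2S/(\beta N^2)$ is at least $-\varepsilon^2\|\chi\|^2$. Hence

$$
\mathbb P(r^{(k)}\le r_0)\ge\exp\big[-\beta'\big(\varepsilon^2/512+o(1)\big)\big].
$$

On the other hand, $\kappa_W(r)\ge(1-r)/2$, so $I_W(r_0)\ge\varepsilon^2/256$. By Eq. (6), the surmise gives $(0,r_0]$ a mass of at most $\exp[-\beta'(\varepsilon^2/256-o(1))]$. The quotient of these two masses is a lower bound for the supremum in the theorem. ∎

*Proof of Theorem 3(b).* Here $N=2k+1$ and $m=k+1$.

For the lower bound, start from the event $\max_j|E_j|\le2\sqrt N$ and replace $E_1$ by $E_1-k$. The Vandermonde factor increases, and the Gaussian factor changes by $e^{O(k^2)}$. The new ratio is at most $r_*=4\sqrt N/k$. By Lemma 1,

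$$
e^{-O(k^2)}\le\mathbb P(r^{(k)}\le r_*)\le C_k\,r_*^{\beta'+1}.
$$

Thus $\log C_k\ge\frac12\beta'\log k-O(k^2)$.

For the upper bound, write $E_{m+j}=E_m+r(E_m-E_1)u_j$ with $0<u_1<\dots<u_k=1$, and let $r\to0$. The integral over the $u_j$ is at most one. Therefore

$$
C_k\le\frac1{\mathcal Z_N}\int(E_m-E_1)^{\beta'+1}\prod_{j<l,\ j<m}(E_l-E_j)^\beta\,e^{-\beta\Sigma/2}\,dE_1\cdots dE_m .
$$

The integral is over $E_1<\dots<E_m$, with $E_{m+1}=\dots=E_N=E_m$ and $\Sigma=\sum_{j=1}^NE_j^2$.

The product has $n=k(3k+1)/2$ factors. Since $\sum_{j<l}(E_l-E_j)^2\le N\Sigma$, the arithmetic–geometric mean inequality bounds it by $(2\Sigma/k)^{\beta n/2}$. Also $(E_m-E_1)^2\le2\Sigma$. Put

$$
\alpha=\frac{\beta'+1+\beta n}2=\frac{\beta N(N-1)}4+\frac k2 .
$$

We have $(2\Sigma)^\alpha e^{-\beta\Sigma/4}\le(8\alpha/\beta)^\alpha$, and the remaining Gaussian integral is at most $e^{O(k)}$. Mehta's integral [2] states that

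$$
\mathcal Z_N=\frac{(2\pi)^{N/2}}{N!}\,\beta^{-N/2-\beta N(N-1)/4}\prod_{j=1}^N\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)},
$$

so $\log\mathcal Z_N=\alpha\log k+O(k^2)$ by Stirling's formula. Consequently

$$
\log C_k\le\Big(\alpha-\frac{\beta n}2\Big)\log k+O(k^2)=\frac{\beta'}2\log k+O(k^2).
$$

The statement about $Z_{\beta'}$ follows from Eq. (6). ∎

## VII. SUMMARY AND CONCLUSIONS

We have determined the density of the $k$-th order spacing ratio to exponential accuracy, uniformly in $r$, for fixed $\beta$ and bulk levels with $1\ll k\ll N$.

One part of the scaling relation survives: at this accuracy the density depends on $k$ and $\beta$ only through $\beta'$. The scaling function, however, is $I$, which lies strictly below the function $I_W$ of the surmise away from $r=1$. At large order, the agreement of exponents found in Ref. [5] therefore cannot be strengthened to an agreement of amplitudes, even up to factors $e^{o(k^2)}$. In the dimension $N=2k+1$ used there, the true amplitude exceeds that of the surmise by a factor $k^{\beta'/2}e^{O(k^2)}$.

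The bulk discrepancy per unit of $\beta'$ is small. Rough quadrature, which plays no part in the proofs, gives $\kappa(1/2)\approx0.42$ against $\kappa_W(1/2)=10/21$, and $\Delta_0\approx0.08$. Our estimates give no rate of convergence, so they do not conflict with good fits at moderate $k$.

Some restriction on $\beta$ is necessary, because Eq. (3) can be exact along $\beta=2/k$ [6]. We have not treated the crossover at fixed $\beta k$, the spectral edge when $N\gg k$, or the Laguerre and circular ensembles.
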